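# Model Checking Standpoint Linear Temporal Logic over Infinite-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In standpoint linear temporal logic (SLTL), every agent has its own model of a system, and modalities refer to what is conceivable in these models. Model checking has so far been studied for finite models. We show that under the original semantics of the logic, the step semantics, it remains decidable for arbitrary mixtures of pushdown systems and Petri nets. It is EXPSPACE-complete for one-counter systems, TOWER-complete for pushdown systems and ACKERMANN-complete for Petri nets. For pushdown systems and nesting depth $d\ge1$ it is $(d{+}1)$-EXPTIME-complete, even with a single agent whose model is fixed. Under the four semantics in which agents observe the history, the problem is undecidable already for one-counter nets.

## 1 Introduction

Temporal logics of knowledge describe how the information of several agents evolves over time. With perfect recall, their model checking problem is non-elementary even for finite systems [5]. Standpoint logics [16] offer a lighter way to combine several views. Their temporal version SLTL [14, 10] extends LTL by formulas $\langle\!\langle a\rangle\!\rangle\varphi$, which state that agent $a$ considers $\varphi$ conceivable.

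Aghamov et al. [1] introduced the model checking problem for SLTL. They represent each standpoint by a separate finite transition system and compare five semantics. Under the *step semantics*, agents know only how much time has passed, and the problem is PSPACE-complete. Under the other four, agents also observe parts of the history.

Recursive programs and systems with unboundedly many processes call for infinite models, such as pushdown systems and Petri nets. Suppose, for example, that two engineers have different recursive models of a protocol. The formula $\langle\!\langle a\rangle\!\rangle\Diamond(\mathit{send}\wedge[\![b]\!]\mathit{busy})$ says that, according to $a$, a message may be sent at a time when $b$ is sure that the channel is busy.

Neither method of [1] applies to such models. The powerset construction needs a finite state space. The embedding into epistemic logic forms a synchronous product, and the product of two pushdown systems can simulate a Turing machine. HyperLTL, which also relates several executions, is undecidable on a single pushdown system [30].

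**Main contributions.** We prove that the step semantics remains decidable and determine its complexity (Theorem 3.1). Each class in the following table is a completeness result.

| Systems | Fixed nesting depth $d\ge1$ | Unrestricted |
|---|---|---|
| finite [1] | PSPACE | PSPACE |
| one-counter | EXPSPACE | EXPSPACE |
| pushdown | $(d{+}1)$-EXPTIME | TOWER |
| Petri nets, possibly mixed with pushdown systems | ACKERMANN | ACKERMANN |

More precisely, we provide

– a generic model checking algorithm that never combines the storage of two agents (Section 4). With results of [3, 17], it also covers pushdown Petri nets.

– matching lower bounds, each using a single agent (Section 5).

– undecidability of the other four semantics for one-counter nets, and of the step semantics for standpoints given by indexed grammars (Section 3.3).

The pushdown hierarchy may be unexpected. A standpoint formula only defines an ultimately periodic set of times, and the formulas in our lower bound do not alternate between agents. However, a pushdown system that sees a signal of period $N$ can store $\Omega(\log N)$ bits in its distance to the next signal. With this memory it can define a signal of exponentially larger period. A single counter does not permit this, because it cannot keep the elapsed time apart from its scratch space.

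The closest earlier results concern knowledge under the clock semantics in finite systems [11], and CTL with synchronization operators on one-counter systems [2]. Our algorithm follows the bottom-up scheme of [1] and builds on the regularity of one-letter languages of pushdown automata and Petri nets [29, 19, 3]. The lower bounds borrow several ideas:

– Minsky's encoding of a stack as a number [27];

– encodings by residues [33], their combination with leaf languages [15], and superdecreasing weights [23];

– weak computation of the Ackermann function [26, 22], and zero tests certified by counting loop iterations [8].

The longer proofs are given in the appendix.

## 2 Preliminaries

**Transition systems.** A transition system $\mathcal T$ over a set $R$ of atomic propositions has a possibly infinite set of configurations, a transition relation, finitely many initial configurations and a labeling $L$ with values in $2^R$. Its traces are the label sequences of its infinite initial paths. We do not require totality. For $P\supseteq R$, the set $\mathit{Traces}^P(\mathcal T)$ consists of the words in $(2^P)^\omega$ whose projection to $R$ is a trace.

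**Systems with storage.** The following systems have finitely many control states. Labels depend only on the control state, storage is initially empty, and every rule takes one step.

– A *pushdown system* has a stack with a permanent bottom symbol $\bot$. A rule reads the top symbol and replaces it by at most two symbols.

– A *one-counter system* is a pushdown system with one stack symbol besides $\bot$. In particular, it can test its counter for zero.

– A *vector addition system with states* (VASS), our formalism for Petri nets, has $k$ counters over $\mathbb N$. A rule adds a vector from $\{-1,0,1\}^k$. For $k=1$ it is a *one-counter net*.

– A *pushdown VASS* has both a stack and VASS counters.

**The Büchi problem.** Given a set of accepting control states, a configuration is *good* if some infinite path from it visits accepting states infinitely often. The Büchi problem asks whether some initial configuration is good. We use the following known facts.

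**(F1)** For pushdown systems, the Büchi problem is in PTIME. A finite automaton for the good configurations is computable in polynomial time [4].

**(F2)** For one-counter systems, the problem is in NL. A positive instance has an accepting path that reaches an accepting state within polynomially many steps [9]; see also [6].

**(F3)** For VASS, the problem is in EXPSPACE. A positive instance has an accepting path that reaches an accepting state within doubly exponentially many steps [31, 18].

**(F4)** A context-free grammar of size $h$ over one letter has an equivalent deterministic finite automaton (DFA) with $2^{h^{O(1)}}$ states [29].

**(F5)** The Parikh image of a context-free grammar of size $h$ is a finite union of linear sets whose base and period vectors have entries at most $2^{h^{O(1)}}$; see [12].

**Complexity classes.** Let $\exp_0(k)=k$ and $\exp_{d+1}(k)=2^{\exp_d(k)}$. Let $A_1(k)=2k$, let $A_{j+1}(k)$ be the $k$-fold iterate of $A_j$ applied to $1$, and put $\mathit{Ack}(k)=A_k(k)$.

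TOWER consists of the problems solvable in time $\exp_{f(n)}(1)$ for an elementary $f$. ACKERMANN consists of those solvable in time $\mathit{Ack}(f(n))$ for a primitive recursive $f$. Hardness for these classes refers to elementary and primitive recursive reductions, respectively [32]. All other hardness results use polynomial reductions.

## 3 SLTL over infinite-state structures

### 3.1 Syntax

Formulas over a finite set $P$ of propositions and a finite set $\mathit{Ag}$ of agents are given by
$$\varphi::=\mathit{true}\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathrm U\,\varphi\mid\langle\!\langle a\rangle\!\rangle\varphi\qquad(x\in P,\ a\in\mathit{Ag}).$$
We use the usual abbreviations and put $[\![a]\!]\varphi=\neg\langle\!\langle a\rangle\!\rangle\neg\varphi$. Formulas $\langle\!\langle a\rangle\!\rangle\varphi$ are *standpoint formulas*. The *nesting depth* is the largest number of standpoint modalities on a branch of the syntax tree. Unlike the alternation depth of [1], it counts repetitions of the same agent.

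Our upper bounds hold when the size of a formula is its number of distinct subformulas. The lower bounds hold for its ordinary length.

### 3.2 Semantics and main result

A structure $\mathfrak T=(\mathcal T_0,(\mathcal T_a)_{a\in\mathit{Ag}})$ consists of a system $\mathcal T_0$ over $P$ and systems $\mathcal T_a$ over sets $P_a\subseteq P$. Formulas are evaluated at pairs $(\rho,n)\in(2^P)^\omega\times\mathbb N$, with the standard clauses for LTL. The step semantics adds
$$(\rho,n)\models\langle\!\langle a\rangle\!\rangle\varphi\quad\text{iff}\quad(\rho',n)\models\varphi\ \text{ for some }\rho'\in\mathit{Traces}^P(\mathcal T_a).$$
Thus $a$ may guess the propositions outside $P_a$. We write $\mathfrak T\models\phi$ if $(\rho,0)\models\phi$ for every trace $\rho$ of $\mathcal T_0$.

The truth of a Boolean combination $\tau$ of standpoint formulas depends only on $n$. Its *time set* $X_\tau\subseteq\mathbb N$ is the set of times at which it holds.

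**Theorem 3.1.** *Under the step semantics, the problem whether $\mathfrak T\models\phi$ has the following complexity.*

1. *For structures of one-counter systems it is EXPSPACE-complete. Hardness holds at nesting depth 1 with a finite $\mathcal T_0$.*
2. *For structures of pushdown systems it is TOWER-complete. For every fixed $d\ge1$, its restriction to nesting depth at most $d$ is $(d{+}1)$-EXPTIME-complete.*
3. *For structures of VASS it is ACKERMANN-complete. Hardness holds for a fixed formula of nesting depth 1 with a finite $\mathcal T_0$. The upper bound also holds if each system is either a VASS or a pushdown system.*
4. *For structures of pushdown VASS it is decidable.*

*All lower bounds hold for one agent. In (1) and (2), the system of this agent can be fixed.*

**Remark 3.2.** The upper bounds also apply to LTL with knowledge under the *clock semantics* [11]. There, an agent knows the time and an observation of the current control state. Regard the observations $o$ of agent $a$ as propositions, and take one standpoint $*$ with $\mathcal T_*=\mathcal T_0$. Then $K_a\varphi$ is equivalent to $\bigwedge_o(o\to[\![*]\!](o\to\varphi))$. This translation preserves nesting depth and produces polynomially many distinct subformulas.

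### 3.3 Limits of decidability

If $P_a=P$ for all agents, the pure observation-based, public-history, decremental and incremental semantics of [1] coincide. They add to the clause above the requirement that $\rho$ and $\rho'$ agree up to position $n$.

**Proposition 3.3.** *Under each of these four semantics, model checking $\Box(\langle\!\langle a\rangle\!\rangle\mathit{true}\to\langle\!\langle b\rangle\!\rangle\mathit{true})$ is undecidable when $\mathcal T_0$ is finite and $\mathcal T_a,\mathcal T_b$ are one-counter nets.*

Even for the step semantics, decidability of LTL model checking for the individual systems is not enough. To an indexed grammar over one letter, associate the traces $\varnothing^n\{x\}\varnothing^\omega$, where $n$ ranges over the lengths of the generated words. Second-order pushdown systems with silent moves can produce these trace sets [24].

**Proposition 3.4.** *Under the step semantics, model checking $\Box\neg(\langle\!\langle a\rangle\!\rangle x\wedge\langle\!\langle b\rangle\!\rangle x)$ is undecidable for standpoints given by indexed grammars.*

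## 4 Model checking SLTL

From now on we use the step semantics, and $\ell$ denotes the size of the input.

A set $X\subseteq\mathbb N$ is *$p$-periodic* if $n\in X\Leftrightarrow n+p\in X$ for all $n\ge p$. It is then also periodic for every multiple of $p$. The *phase* $[n]_p$ is $n$ if $n<p$, and $p+(n\bmod p)$ otherwise. A $p$-periodic set is described by its table on the $2p$ phases. These tables take the place of the history-DFAs of [1].

### Generic algorithm

**Step of induction.** Let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$, and let $\chi_1,\dots,\chi_k$ be the maximal standpoint subformulas of $\varphi$. Suppose that their time sets are known and $p$-periodic. The basis of the induction is the case $k=0$, $p=1$.

Replace each $\chi_j$ in $\varphi$ by a fresh proposition $r_j$. Translate the resulting LTL formula into a Büchi automaton $\mathcal A$ with $2^{O(\ell)}$ states and initial state $y_0$.

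The system $\mathcal T_\chi$ has configurations $(s,y,i)$, where $s$ is a configuration of $\mathcal T_a$, $y$ is a state of $\mathcal A$ and $i$ is a phase. It has a transition $(s,y,i)\to(s',y',[i+1]_p)$ if $s\to s'$ and $\mathcal A$ can move from $y$ to $y'$ on a letter
$$H\cup\{r_j:i\in X_{\chi_j}\}\qquad\text{with }H\subseteq P,\ H\cap P_a=L_a(s).$$
Acceptance is inherited from $\mathcal A$. This system has the same kind of storage as $\mathcal T_a$ and size $(2^\ell p)^{O(1)}$.

**Lemma 4.1.** *We have $n\in X_\chi$ iff $\mathcal T_a$ can reach, in exactly $n$ steps, a configuration $s$ such that $(s,y_0,[n]_p)$ is good.*

*Proof.* The truth of $\varphi$ at $(\rho,n)$ depends only on the suffix of $\rho$ from $n$ and on the truth values of the $\chi_j$ from time $n$ on. The phases supply these values. Hence the paths from $(s,y_0,[n]_p)$ describe exactly the runs of $\mathcal A$ on the correctly annotated futures of $s$. ∎

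**Final step.** Treat $\mathcal T_0$ as the system of an additional agent $0$. Then $\mathfrak T\models\phi$ iff $\langle\!\langle0\rangle\!\rangle\neg\phi$ fails at time $0$. By Lemma 4.1, this is one instance of the Büchi problem.

### Computation of time sets

It remains to show that $X_\chi$ is again periodic, and to bound its period.

**Lemma 4.2.** *If $\mathcal T_a$ is a pushdown system, then $X_\chi$ is $p'$-periodic for a multiple $p'$ of $p$. Both $p'$ and the table are computable in time $2^{(2^\ell p)^{O(1)}}$.*

*Proof.* A pushdown automaton simulates $\mathcal T_a$, reading one letter per step and tracking the phase. At some point it stops reading and empties its stack through the automaton of (F1) for $\mathcal T_\chi$. By Lemma 4.1, it accepts exactly the lengths in $X_\chi$. By (F4), this language has a DFA with at most $B=2^{(2^\ell p)^{O(1)}}$ states.

Decide membership for all lengths below $2B$. Then find a consistent DFA with at most $B$ states by trying all lengths of its initial segment and its loop. The result is correct, because two DFAs with at most $B$ states are equivalent if they agree on all words shorter than $2B$. If the loop has length $\lambda$, take $p'=pB\lambda$. ∎

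For counters we use pumping. A multiple $\Pi$ of $p$ is a *pump* for $\chi$ if $n\in X_\chi$ and $n\ge\Pi$ imply $n+\Pi\in X_\chi$.

**Lemma 4.3.** *Let $\Pi$ be a pump. Then $X_\chi$ is $\Pi b$-periodic for an explicit $b$, which is polynomial in $2^\ell\Pi$ if $\mathcal T_a$ is a one-counter system, and doubly exponential in $2^\ell\Pi$ if $\mathcal T_a$ is a VASS. Each table entry is a Büchi problem for a system of the same kind and of size $(2^\ell\Pi b)^{O(1)}$.*

*Proof.* For $i<2\Pi$, consider the system that runs $\mathcal T_a$ while tracking $[n]_\Pi$. In phase $i$ it may continue as $\mathcal T_\chi$ from $(s,y_0,[i]_p)$, where $s$ is its current configuration. Only the second part has accepting states.

Its Büchi problem is positive iff $X_\chi$ contains some $n$ with $[n]_\Pi=i$. In that case there is such an $n\le b$, where $b$ is the bound of (F2) or (F3). If $i\ge\Pi$, pumping shows that all later times of phase $i$ belong to $X_\chi$. So membership from $\Pi b$ on depends only on the residue modulo $\Pi$. The same construction with $\Pi b$ in place of $\Pi$ decides the table entries. ∎

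Order VASS configurations by $s\le s'$ if they have the same control state and each counter of $s'$ is at least as large as in $s$. By Dickson's and König's lemmas, there is an $N$ such that every initial path $s_0\dots s_N$ has positions $i<j$ with $s_i\le s_j$. The least such $N$ is found by exploring the initial paths. It is at most $\mathit{Ack}(f(\ell))$ for a primitive recursive $f$ [13].

**Lemma 4.4.** *If $\mathcal T_a$ is a VASS, then $\Pi=p\cdot N!$ is a pump.*

*Proof.* Let $s_0\dots s_n$ witness $n\in X_\chi$, with $n\ge\Pi$. Choose $i<j\le N$ with $s_i\le s_j$. Repeat the rules between these positions $\Pi/(j-i)$ more times, and then apply the remaining rules. The new path has length $n+\Pi$ and ends in some $s'\ge s_n$. The phase is unchanged, and the good configurations form an upward closed set. ∎

Lemma 4.2 applies to one-counter systems, but costs one exponential per level. The next lemma avoids this cost.

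**Lemma 4.5.** *If $\mathcal T_a$ is a one-counter system, there is a pump $\Pi$ with $\log\Pi\le2^{\ell^{O(1)}}(1+\log p)$. Given membership tests for the sets $X_{\chi_j}$, it is computable in space polynomial in this bound.*

*Proof sketch.* Surplus counter value can be removed by a decreasing cycle of $\mathcal T_\chi$. It suffices to choose one such cycle for each control state at one fixed phase. The number of cycles is then independent of $p$. See Appendix B.1. ∎

**Lemma 4.6.** *If $\mathcal T_a$ is a pushdown VASS, then a period and a table for $X_\chi$ are computable.*

The proof, in Appendix B.2, uses [3, 17]. The lemma also covers the final step, and so gives Theorem 3.1(4).

## 5 Complexity-theoretic results

### Upper bounds

**Pushdown systems.** Let $p_j$ be a common period for the standpoint subformulas of depth at most $j$, with $p_0=1$. Multiplying the periods from Lemma 4.2 gives $p_{j+1}\le2^{(2^\ell p_j)^{O(1)}}$. Hence $p_d\le\exp_{d+1}(O(\ell))$ for fixed $d$. By (F1), the final step takes time polynomial in $2^\ell p_d$. This gives membership in $(d{+}1)$-EXPTIME, and in TOWER for unrestricted depth.

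**VASS and mixed structures.** Let $N$ be the largest of the constants in Lemma 4.4. By Lemmas 4.2–4.4 and (F3), each standpoint subformula is processed in time elementary in $\ell+N+p$. So is the final step. The total time is $\exp_{O(\ell)}(\ell+N)$, which gives membership in ACKERMANN.

**One-counter systems.** Process the at most $\ell$ standpoint subformulas one at a time, maintaining a common period $p$. By Lemmas 4.3 and 4.5, each round multiplies $1+\log p$ by at most $2^{\ell^{O(1)}}$. All periods therefore have exponentially many bits.

We store the periods but not the tables. A table entry is a Büchi problem for a one-counter system of doubly exponential size. Its rules are generated on demand, with recursive calls for entries of earlier tables. By (F2) and Savitch's theorem, each level of the recursion needs exponential space. There are at most $\ell+1$ levels, so the problem is in EXPSPACE.

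### Running programs under a fixed standpoint

Consider the stack symbols $\bullet,0,1$ and the operations $\mathit{push}_\gamma$, $\mathit{pop}_\gamma$, $\mathit{empty}$ and $\mathit{skip}$. The operation $\mathit{pop}_\gamma$ requires the top symbol $\gamma$, and $\mathit{empty}$ requires the top symbol $\bot$.

The pushdown system $\mathcal U$ has an initial state $\mathit{start}$ with a loop that pushes $\bullet$. It also has a state $o$ for every operation $o$, which is entered from any state by executing $o$. Each state is labeled with its name. If $\mathcal U$ is in $\mathit{start}$ at time $n$, its stack is $\bullet^n\bot$. Omitting the symbols $0$ and $1$ gives a one-counter system $\mathcal U_1$.

A *program* $\mathcal B$ has as states the valuations of Boolean variables $\bar x$. In each step it reads one bit of an external *signal*, executes an operation and changes state. It is given by Boolean formulas $I(\bar x)$ and $F(\bar x)$ for the initial and final states, and $\Delta_{o,b}(\bar x,\bar x')$ for the steps with operation $o$ and signal bit $b$.

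Let $\mathcal T_a=\mathcal U$, and take the variables $\bar x$ as propositions outside $P_a$. For a formula $\tau$ with a time set, define
$$\mathit{step}=\bigvee_o\Big(\bigcirc o\wedge\big((\tau\wedge\Delta_{o,1}(\bar x,\bigcirc\bar x))\vee(\neg\tau\wedge\Delta_{o,0}(\bar x,\bigcirc\bar x))\big)\Big),$$
$$\mathit{Run}(\mathcal B,\tau)=\langle\!\langle a\rangle\!\rangle\big(\mathit{start}\wedge I(\bar x)\wedge(\mathit{step}\ \mathrm U\ F(\bar x))\big).$$
The next lemma is immediate from the semantics. It also holds for $\mathcal U_1$ and programs that use only its operations.

**Lemma 5.1.** *$\mathit{Run}(\mathcal B,\tau)$ holds at time $n$ iff $\mathcal B$ can reach a final state when started at time $n$ on the stack $\bullet^n\bot$, with the signal on exactly at the times in $X_\tau$.*

### Time as memory

An *auxiliary pushdown machine* is a nondeterministic machine with a stack and a Turing work tape. Only the work tape counts towards its space usage. We assume that it uses the stack operations above and that its input is built into its finite control.

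**Lemma 5.2.** *For every work alphabet there is a constant $\kappa$ with the following property. From an auxiliary pushdown machine $\mathcal M$ one can compute in polynomial time a program $\mathcal B$ with explicitly listed states. Suppose that all computations of $\mathcal M$ from a given stack use at most $S\ge1$ cells, and that the signal is on exactly at the multiples of some $N>2^{\kappa S+1}$. Then $\mathcal B$, started on that stack at any time, can reach a final state iff $\mathcal M$ accepts.*

*Proof.* The *lag* at time $n$ is $v=(-n)\bmod N$, the distance to the next signal. We use it as a register.

*Reflections.* Let $e$ be one of the maps that send $v$ to
$$v,\qquad v+1,\qquad 2v,\qquad 2v+1,\qquad\lfloor v/2\rfloor .$$
Assume $v\ge1$ and $1\le e(v)<N$. An *$e$-reflection* pushes markers until the signal comes on, which takes $v$ steps. It then spends exactly $e(v)$ steps removing them, as follows.

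– For $e(v)=\alpha v+\beta$, it pushes one marker per step. It spends $\alpha$ steps on the removal of each marker and adds $\beta$ idle steps.

– For $e(v)=\lfloor v/2\rfloor$, it pushes a marker in every second step and removes one per step. The finite control also learns the parity of $v$.

The first marker is $1$ and all others are $0$, so the program notices the last removal without an extra step.

A reflection restores the stack and ends with lag $N-e(v)$. A second reflection with the identity map then gives lag $e(v)$. Thus the program can execute the assignment $v:=e(v)$.

*A second stack.* To initialize the register, wait for the signal, make one more step, and perform an identity reflection. The lag is then $1$. To execute an ordinary operation without changing the register, first perform $v:=v+1$. The operation takes one step and lowers the lag to its old value.

Read the binary digits of $v$ after the leading $1$ as a stack. Doubling, with or without adding $1$, pushes a bit. Halving pops a bit. This second stack works correctly as long as it holds at most $h$ bits, where $2^{h+1}<N$.

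*The work tape.* Encode the visited part of the tape, with end markers and head position, in at most $\kappa S$ bits. Between simulated steps the code is kept in the second stack, and the real stack equals that of $\mathcal M$.

To simulate a step, move the code onto the real stack and back, reading the scanned symbol on the way. Choose a transition of $\mathcal M$. Move the code there and back again, making the local update. Finally execute the stack operation of the transition. The second stack never holds more than $\kappa S$ bits. ∎

### Lower bounds

**Lemma 5.3.** *For $\mathcal T_a=\mathcal U$ and a pushdown system $\mathcal T_0$, model checking is $(d{+}1)$-EXPTIME-hard at nesting depth $d\ge1$, and TOWER-hard for unrestricted depth.*

*Proof.* Let $L$ be in $(d{+}1)$-EXPTIME. By Cook's theorem [7], deterministic time $2^{O(S)}$ equals auxiliary pushdown space $O(S)$ for $S(n)\ge\log n$. So from an input $u$ we can compute a machine $\mathcal M$ that accepts iff $u\in L$ and uses at most $\exp_d(k)$ cells. Here $k\ge1$ is polynomial in $|u|$, and the work alphabet does not depend on $u$.

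Let $\kappa$ be a constant for which Lemma 5.2 applies to $\mathcal M$ and to the machines $\mathcal M_i$ below, which have a fixed work alphabet. Choose $c\ge1$ with $2^c\ge2\kappa$, and put
$$S_1=k+2c,\qquad S_{i+1}=2^{S_i-c},\qquad N_i=\operatorname{lcm}(1,2,\dots,2^{S_i}-1).$$
The sequence $(S_i)$ is nondecreasing, and induction gives $S_i\ge\exp_{i-1}(k)+2c$. Since $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ [28], and $S_i\ge3$,
$$\log_2N_i\ \ge\ 2^{S_i}-1\ >\ 2^{S_i-1}+1\ \ge\ \kappa S_{i+1}+1.\tag{1}$$

We construct formulas $\tau_i$ of nesting depth $i$ with $X_{\tau_i}=N_i\mathbb N$. Consider the following test on the stack $\bullet^n\bot$:

> Guess $m$ with $1\le m<2^{S_i}$. Empty the stack, counting its symbols modulo $m$. Accept if the remainder is nonzero.

The test can accept iff $N_i$ does not divide $n$.

For $i=1$, a program $\mathcal B_1$ with $2S_1+O(1)$ variables performs the test and ignores the signal. Its defining formulas have polynomial size. Put $\tau_1=\neg\mathit{Run}(\mathcal B_1,\mathit{true})$.

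For $i\ge2$, an auxiliary pushdown machine $\mathcal M_i$ performs the test in $S_i$ cells. It first marks $S_1$ cells. It then obtains $S_2,\dots,S_i$ marked cells in turn, each time counting in binary on all but $c$ of the cells marked before. Its size is polynomial in $k+i$. Let $\mathcal B_i$ be its program from Lemma 5.2, and put
$$\tau_i=\neg\mathit{Run}(\mathcal B_i,\tau_{i-1}).$$
By (1), the signal $N_{i-1}\mathbb N$ provides enough memory. Lemma 5.1 gives $X_{\tau_i}=N_i\mathbb N$.

Finally, let $\mathcal T_0$ execute the program for $\mathcal M$. It guesses each signal bit and displays it as a proposition $t$. Final states are labeled $\mathit{acc}$ and loop. Since $S_{d+1}\ge\exp_d(k)$, inequality (1) and Lemma 5.2 give
$$u\in L\quad\text{iff}\quad\mathfrak T\not\models\neg\big((t\leftrightarrow\tau_d)\ \mathrm U\ \mathit{acc}\big).$$
The construction takes time $2^{O(d)}(|u|+k)^{O(1)}$. It is polynomial for fixed $d$, and $(d{+}1)$-EXPTIME is closed under complement. For a language in TOWER, take $d$ elementary in $|u|$. The reduction is then elementary. ∎

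**Lemma 5.4.** *For $\mathcal T_a=\mathcal U_1$ and a finite $\mathcal T_0$, model checking is EXPSPACE-hard at nesting depth 1.*

*Proof sketch.* The residues of the current time encode the gate values of an exponentially large circuit. We choose the encoding so that the correct evaluations occur in lexicographic order as time passes. The finite system runs an automaton on their outputs. See Appendix C.1. ∎

**Lemma 5.5.** *For a VASS $\mathcal T_a$ and a one-state $\mathcal T_0$, model checking $\Diamond(\langle\!\langle a\rangle\!\rangle\mathit{acc}\wedge\neg\bigcirc\langle\!\langle a\rangle\!\rangle\mathit{live})$ is ACKERMANN-hard.*

*Proof sketch.* The formula inspects the runs that stay live longest. We simulate a counter machine so that every incorrect zero test shortens the run. See Appendix C.2. ∎

Together with the upper bounds, Lemmas 5.3–5.5 complete the proof of Theorem 3.1.

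## 6 Conclusion

Among the five semantics of [1], the step semantics is the only one for which model checking remains decidable over one-counter systems, pushdown systems or Petri nets. The cost has a different source for each kind of storage. For one-counter systems and Petri nets, the full complexity already appears at nesting depth 1. For pushdown systems, each further modality adds exactly one exponential.

We have not determined the exact complexity for VASS of fixed dimension or for pushdown VASS.

# Appendix

## A Proofs for Section 3

**Proof of Proposition 3.3.** Inclusion of the finite action traces of two one-counter nets is undecidable [21]. Their initial counter values may be assumed to be zero, since an initial credit can be kept in the control state.

Let $P=P_a=P_b$ be the action alphabet. Turn each net into a system that starts with label $\varnothing$ and has label $\{\sigma\}$ after action $\sigma$. Add a looping sink with label $\varnothing$ that can be entered from every state. Let $\mathcal T_0$ generate all words $\varnothing\{\sigma_1\}\{\sigma_2\}\dots$

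At time $n$ on such a word, $\langle\!\langle a\rangle\!\rangle\mathit{true}$ holds iff $\sigma_1\dots\sigma_n$ is a trace of the first net. The same holds for $b$ and the second net. So the formula expresses trace inclusion. ∎

**Proof of Proposition 3.4.** For every polynomial $E\in\mathbb N[z_1,\dots,z_k]$, the set $E(\mathbb N^k)$ is the length set of an indexed grammar. The grammar first pushes an arbitrary word over indices $f_1,\dots,f_k$. It then produces one nonterminal $A_\mu$ for each monomial $\mu$ of $E$, with multiplicity given by the coefficient.

On popping $f_i$, the nonterminal $A_\mu$ produces the nonterminals for the expansion of $\mu(z_1,\dots,z_i+1,\dots,z_k)$. On the empty index word it produces $\mu(0,\dots,0)$ letters. By induction, $A_\mu$ generates $\mu(\bar z)$ letters from an index word with $z_i$ occurrences of each $f_i$.

It is undecidable whether $F(\bar z)=G(\bar z)$ has a solution in $\mathbb N^k$, for $F,G\in\mathbb N[\bar z]$ [25]. Iterating $(z,z')\mapsto(z+z')^2+z$ gives an injective polynomial $J:\mathbb N^{k+1}\to\mathbb N$. The equation is solvable iff the images of $J(\bar z,F(\bar z))$ and $J(\bar z,G(\bar z))$ intersect. Use their grammars for $a$ and $b$, and a one-state loop for $\mathcal T_0$. ∎

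## B Proofs for Section 4

### B.1 One-counter systems (Lemma 4.5)

Let $Z$ be the set of pairs of a control state of $\mathcal T_a$ and a state of $\mathcal A$, and let $z=|Z|\le2^{O(\ell)}$. Write configurations of $\mathcal T_\chi$ as $(r,c,i)$, with $r\in Z$, counter value $c$ and phase $i$.

Define a weighted graph on $Z$. It has an edge of weight $e$ from $r$ to $r'$ if some sequence of $p$ rules for nonzero counter values leads from $r$ in phase $p$ to $r'$ in phase $p$ with total effect $e$. Thus $|e|\le p$.

If $r$ lies on a closed walk of negative weight with at most $z$ edges, fix one whose weight $-e_r$ is closest to zero. Otherwise put $e_r=1$. Let
$$D=\prod_{r\in Z}e_r\le(pz)^z,\qquad c_0=2pz+2p.$$

**Claim.** *If $i\ge p$, $c>c_0$ and $(r,c,i)$ is good, then $(r,c+D,i)$ is good.*

Take an accepting path from $(r,c,i)$. If its counter always exceeds $pz$, add $D$ throughout.

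Otherwise consider the maximal initial segment on which the counter exceeds $pz$. It ends with value $pz+1$. Its first visit to phase $p$ has counter value at least $c-p+1$, and its last visit has value at most $pz+p$. The part between these visits gives a walk in the graph of weight less than $-pz$.

Decompose this walk into a simple path and simple cycles. The simple path has weight greater than $-pz$, so some cycle is negative. Hence the segment visits a configuration $(r',c',p)$ with $c'>pz$ such that a negative closed walk was fixed for $r'$.

Starting from $(r,c+D,i)$, apply the same rules until $(r',c'+D,p)$ is reached. Then execute the fixed closed walk $D/e_{r'}$ times. Each execution starts above $pz$ and has at most $pz$ steps, so the counter stays positive. We arrive at $(r',c',p)$ and continue along the original path. This proves the claim.

**Pumping the history.** For a control state $q$ of $\mathcal T_a$, let $R_q$ be the set of pairs $(n,c)$ such that $(q,c)$ is reachable in exactly $n$ steps. A pushdown automaton can read one letter for each step and then a second letter for each unit left on the counter. So by (F5), $R_q$ is a finite union of linear sets whose vectors have entries at most some $K=2^{\ell^{O(1)}}$. Put
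$$\Pi=p\cdot D\cdot K!\cdot(c_0+2).$$

Let $n\ge\Pi$ belong to $X_\chi$, with witness $(q,c)$ as in Lemma 4.1. Choose one of the linear sets containing $(n,c)$. Note that $n>K(c_0+1)$.

– If $c>c_0$, choose a period vector $(\alpha,\beta)$ with $\alpha>0$. One exists because $n>K$.

– If $c\le c_0$, period vectors with positive second entry are used at most $c_0$ times in total. Together with the base vector they contribute at most $K(c_0+1)$ to $n$. So we can choose a period vector $(\alpha,\beta)$ with $\alpha>0$ and $\beta=0$.

In both cases $(n+\Pi,\ c+\beta\Pi/\alpha)\in R_q$, and $n+\Pi$ has the same phase as $n$. In the second case the counter value is unchanged. In the first it grows by a multiple of $D$, and the claim applies repeatedly. Hence $n+\Pi\in X_\chi$.

The bound on $\log\Pi$ follows from the definitions. Each $e_r$ is found by nondeterministic searches for sequences of at most $pz$ rules. These searches store only the current state, phase, length and weight. Savitch's theorem gives the space bound. ∎

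### B.2 Pushdown VASS (Lemma 4.6)

Consider automata on finite words that have a stack, VASS counters and silent moves, and that accept in a final state with empty storage. We use two results about them. Their emptiness problem is decidable [17]. Given decidable emptiness, their one-letter languages are effectively regular [3]. It therefore suffices to construct such an automaton for the lengths in $X_\chi$.

A configuration of $\mathcal T_\chi$ is good iff it can reach a nonempty path segment with the following properties:

1. Its endpoints have the same control state and top symbol.
2. Its stack height never falls below the initial height.
3. It visits an accepting state.
4. Each counter ends at least as large as it starts.

Such a segment can be repeated forever. Conversely, an accepting path has infinitely many positions whose stack height is never undercut later. By Dickson's lemma, infinitely many of these have the same control state and top symbol, and nondecreasing counters. Two of them enclose an accepting state.

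The automaton simulates $\mathcal T_a$, reading one letter per step and tracking the phase. It then silently simulates $\mathcal T_\chi$ and guesses a segment as above. Conditions 1–3 are checked with the finite control and a mark on the stack.

For condition 4, it maintains a copy of every counter and stops updating the copies when the segment begins. When the segment ends, it decrements each counter together with its copy any number of times. It then discards the stack and the rest of the original counters. Empty storage is reachable iff condition 4 holds. By Lemma 4.1, the accepted lengths form $X_\chi$. ∎

## C Proofs for Section 5

### C.1 One-counter systems (Lemma 5.4)

We use the leaf-language characterization of PSPACE [20]; see also [15]. For each language in PSPACE there are a DFA $\mathcal D$, a polynomial $r$ and a polynomial-time predicate $f$ with the following property. A word $u$ is in the language iff $\mathcal D$ accepts the sequence of bits $f(u,y)$, where $y$ runs through $\{0,1\}^{r(|u|)}$ in lexicographic order.

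Let $L$ be in EXPSPACE. Padding gives a fixed DFA $\mathcal D$ and, for each input $u$, a circuit $C$ of exponential size. We have $u\in L$ iff $\mathcal D$ accepts the outputs of $C$ in the lexicographic order of its inputs. The gates have fan-in at most two, and their descriptions are computable in space polynomial in $|u|$. Number the gates $1,\dots,m$, with the inputs first and the output last.

**Encoding evaluations as times.** Split an initial segment of the odd primes into consecutive blocks $G_1,\dots,G_m$ with $|G_j|=j$. These primes have polynomially many bits and can be enumerated in polynomial space. Put
$$M_j=\prod_{q\in G_j}q,\qquad M=\prod_jM_j,\qquad W_j=M/M_j.$$
Then $W_j>2W_{j+1}$ and $\sum_jW_j<2M/3$. Therefore the map
$$n(\bar b)=\sum_jb_jW_j\qquad(\bar b\in\{0,1\}^m)$$
is strictly increasing for the lexicographic order, and its values are below $M-1$. For $q\in G_j$ we have $n(\bar b)\equiv b_jW_j\pmod q$ and $W_j\not\equiv0\pmod q$.

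Call a time $n$ *valid* if $n\bmod M=n(\bar b)$ for a correct assignment $\bar b$ of values to all gates. Every input has exactly one correct assignment. So the valid times below $M-1$ list the evaluations of $C$ in the required order.

By the Chinese remainder theorem, $n$ is valid iff both of the following hold.

1. For every $j$ and all $q,q'\in G_j$, there is a bit $b$ with $n\equiv bW_j$ modulo both $q$ and $q'$.
2. The bits read from the least primes of the blocks satisfy every gate equation.

Any violation is witnessed by the residues of $n$ modulo at most three primes. It can be checked in polynomial space, since $W_j\bmod q$ is obtained by enumerating the primes and multiplying modulo $q$.

**The formulas.** A program with polynomially many variables and defining formulas of polynomial size can carry out a nondeterministic polynomial-space computation. In particular, it can guess three primes, empty the stack $\bullet^n\bot$ while counting modulo each, and check for a violation. By Lemma 5.1, the negation of its $\mathit{Run}$ formula is a formula $\nu$ that holds exactly at the valid times.

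In the same way we obtain two more formulas. The formula $\omega$ says that the least prime of $G_m$ does not divide $n$; at valid times it gives the output bit. The formula $\mu$ says that no prime $q$ of any block has $n\not\equiv-1\pmod q$; it first holds at time $M-1$. None of these programs uses the signal, so all three formulas have nesting depth 1.

At each time, the finite system $\mathcal T_0$ chooses the values of two propositions $v$ and $o$. If $v$ holds, it feeds the bit $o$ to $\mathcal D$. It displays $\mathit{acc}$ iff $\mathcal D$ accepts the bits fed at earlier times. Then $u\in L$ iff some trace satisfies
$$\big((v\leftrightarrow\nu)\wedge(o\leftrightarrow\omega)\wedge\neg\mu\big)\ \mathrm U\ (\mu\wedge\mathit{acc}).$$
Model checking the negation decides the complement of $L$. As EXPSPACE is closed under complement, the lemma follows. ∎

### C.2 VASS (Lemma 5.5)

Let $L$ be in ACKERMANN. From an input $u$ we can compute, in primitive recursive time, a number $k$ and a deterministic counter machine $\mathcal M$ with zero tests. Started with its counters $x_1,\dots,x_r$ at zero, $\mathcal M$ decides whether $u\in L$ within $\mathit{Ack}(k)$ steps. It then idles in an accepting or rejecting instruction.

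**A long terminating computation.** Define VASS programs
$$V_1:\quad\mathbf{loop}(w{-}{-};\,c_1{+}{+});\ \mathbf{loop}(c_1{-}{-};\,w{+}{+};\,w{+}{+}),$$
$$V_{j+1}:\quad\mathbf{loop}(w{-}{-};\,c_{j+1}{+}{+});\ w{+}{+};\ \mathbf{loop}(c_{j+1}{-}{-};\,V_j).$$
A loop repeats its body any number of times, and decrementing a zero counter blocks.

Since $V_j$ does not touch $c_{j+1}$, induction shows that no $V_j$ has an infinite run. If the counters $c_i$ start at zero and all loops run as long as possible, then $V_j$ replaces $w$ by $A_j(w)$.

The first stage of $\mathcal T_a$ increments $w$ up to $k$ and runs $V_k$. By König's lemma its runs have a maximal length $B^*$. Since $w$ can reach $A_k(k)$, we have $B^*\ge\mathit{Ack}(k)$.

Every step of this stage also increments further counters $b,\bar x_0,\dots,\bar x_r$. At any moment, one more step may start the second stage. If the first stage lasted $B$ steps, these counters all equal $B$. The counters $x_1,\dots,x_r$ and a dummy counter $x_0$ are zero.

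**The simulation.** The second stage maintains $x_j+\bar x_j=B$ for all $j$. It proceeds in rounds of the following form.

1. In one step, decrement $b$ and choose a branch of the current instruction of $\mathcal M$. Apply its update to the counter concerned and the opposite update to the complementary counter. If the branch claims that $x_j=0$, select this $j$. Otherwise select $j=0$.
2. Repeatedly move one unit from $\bar x_j$ to $x_j$, taking one step each time.
3. After one connecting step, repeatedly move one unit back, taking one step each time.

Each loop has at most $B$ iterations. If both have $B$ iterations, then $x_j=0$ before and after the loops. There are at most $B$ rounds, so the whole run has length at most
$$g(B)=B+1+B(2B+2).$$
A run of this length faithfully simulates $B$ steps of $\mathcal M$. Conversely, the faithful simulation attains this length, since no counter of $\mathcal M$ exceeds $B$ within $B$ steps.

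Label all states described so far with $\mathit{live}$. Label those at the accepting instruction of $\mathcal M$ also with $\mathit{acc}$. Add an unlabeled looping sink that can be entered from every state.

Since $g$ is strictly increasing, the time set of $\langle\!\langle a\rangle\!\rangle\mathit{live}$ is $\{0,\dots,g(B^*)\}$. Every run that is live at time $g(B^*)$ has faithfully simulated $B^*\ge\mathit{Ack}(k)$ steps of $\mathcal M$. Hence $\Diamond(\langle\!\langle a\rangle\!\rangle\mathit{acc}\wedge\neg\bigcirc\langle\!\langle a\rangle\!\rangle\mathit{live})$ holds iff $u\in L$. ∎
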